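# A Sharp Bottleneck Size for Lossless Compression of Nonlinear Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed convolutional block passes its input through $R$ bottleneck channels and then forms $K$ output channels. Huang, Si, Zheng and Li showed that a linear network gains nothing from $K>R$, and proposed $K/R$ as a measure of redundancy. We ask the opposite question: if the activation is nonlinear and $K$ is free, how small can $R$ be without losing any function? Let $L$ be the number of entries of a kernel, $T$ the number of input entries per stride cell, and $N$ the number of spatial dimensions. For zero-padded inputs and a polynomial activation of degree $s\ge2$, we prove that the least $R$ is asymptotic to $(s^NTL^{s-1})^{1/s}$ as the kernel grows. One fixed Tucker or CP bottleneck attains this value. For $s\ge3$ the compressed kernels must be longer by a factor $1+o(1)$. With no lengthening no compression is possible, and we determine the whole trade-off up to constants. For ReLU and other non-polynomial activations on Gaussian inputs, the same numbers are the sharp thresholds at which a bottleneck captures successive Hermite components. The smallest lossless block has $K/R\to\infty$, yet its sample complexity is asymptotically no smaller than its parameter count.

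## 1 Introduction

Tensor decomposition is a standard way to reduce the cost of a convolutional neural network (CNN). The kernels of a layer are stacked into a tensor, which is given a low CP or Tucker rank (Lebedev et al., 2015; Kim et al., 2016). The layer then computes $R$ convolutions, mixes them into $K$ channels, and applies the activation.

**Bottlenecks and the $K/R$ ratio.** Huang et al. (2021) analysed this design in a network with one convolution, one average pooling and one fully connected layer. For linear activations they proved that the $K$ kernels can always be replaced by $R$ kernels. They therefore read a large $K/R$ as a sign of redundancy. They suggested that nonlinearity might favour a $K$ only slightly above $R$, and left its analysis open.

**Lossless compression.** Their result suggests a different use for the extra output channels: can they substitute for bottleneck channels? We look for the smallest $R$ at which the compressed model contains *every* uncompressed network, of any width.

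In a fully connected layer, $R$ must equal the input dimension. In a convolutional layer the windows overlap, and a product of input entries that is missed by one window can be computed by another. For example, every difference $0,1,\dots,6$ occurs in the set $\{0,1,4,6\}$. At stride one, a quadratic network can therefore imitate all $7\times7$ kernels while reading only 16 of the 49 positions.

**A sharp law for the bottleneck size.** Put $\rho_s=(s^NTL^{s-1})^{1/s}$. We prove three results.

1. For a polynomial activation of degree $s$, the least lossless bottleneck is $R^*\sim\rho_s$, and the least number of output channels is $K^*\sim\rho_s^s/s!$. One block attains both (Theorem 1).

2. For $s\ge3$ this requires slightly longer kernels. We determine $R^*$, up to constant factors, for every kernel size and every amount of lengthening (Theorem 2).

3. For non-polynomial activations, the error caused by the bottleneck decreases in steps that are completed at $\rho_2,\rho_3,\dots$. In one spatial dimension we also find the exact shape of each step (Theorem 3).

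### 1.1 Comparison with existing works

Filling widths of fully connected polynomial networks are studied by Kileel et al. (2019) and Dao and Rodriguez (2026), and the function spaces of linear CNNs by Kohn et al. (2022). We are not aware of an earlier result on the lossless bottleneck size of a nonlinear CNN.

The closest results come from combinatorics and signal processing. Alon et al. (2009) construct subsets of $\mathbb Z/n\mathbb Z$ of size at most $72n^{1-1/s}$ that contain a translate of every $s$-element set. Selecting input positions by their methods gives the exponent in $\rho_s$, with kernels longer by a constant factor. Our Lemma A.3 adapts the digit construction in their Theorem 2.1. Selection cannot in general give the sharp constant. For $s=2$ and a one-dimensional window of length $l$, it needs about $\sqrt{2.43\,l}$ positions or more (Leech, 1956), while $\rho_2=\sqrt{2l}$.

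For second-order statistics, Romero et al. (2015) show that dense measurements identify a Hermitian Toeplitz matrix at the dimension-counting bound. This is the closest antecedent of Theorem 1. Wang and Tian (2020, Theorem 1) state a third-order analogue, justified by counting equations. The count alone does not suffice there. If a measurement matrix $\Phi$ annihilates $v\neq0$, then $\Phi^{\otimes3}$ annihilates the symmetrization of $e_0\otimes e_{l-1}\otimes v$, which is a nonzero Toeplitz tensor. Theorem 2 quantifies this obstruction. Theorem 1 shows that a slightly longer window removes it, and then attains the counting bound asymptotically at every order.

Approximation errors that fall in steps, one polynomial degree at a time, are known for random features and kernel regression (Ghorbani et al., 2021). Misiakiewicz and Mei (2021) obtain such steps in the sample size for convolutional kernels. Like them, we weight a monomial by the number of windows containing it. Our variable is instead the dimension of the span of the kernels, with the number of features unrestricted and the span optimized.

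Our main technical lemma concerns the linear independence of tensor products of generic vectors; see Brakensiek et al. (2024) for the associated matroids. Its colouring argument is in the spirit of harmonious colourings (Edwards, 1997).

### 1.2 Notations

We write $[n]=\{0,\dots,n-1\}$, and $e_z$ for a standard basis vector. For an $s$-tuple $i$ of integers, $e_i=e_{i_1}\otimes\dots\otimes e_{i_s}$, and $i+u$ adds the integer $u$ to every entry. The *spread* of $i$ is $\max i-\min i$.

For a space $V$ of linear forms, $V^h$ is the span of the products of $h$ elements of $V$. If $\dim V=R$, then $\dim V^h=\binom{R+h-1}{h}$.

The spatial dimension $N$, the total stride $t$ and the degree $s$ are fixed. Constants in $O(\cdot)$ and $\asymp$ depend only on them, unless stated otherwise. We write $a\sim b$ if $a/b\to1$.

## 2 Formulation of lossless compression for CNNs

### 2.1 Model for three-layer CNNs

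The input entries are variables $x_{c,z}$, with channel $c\in[C]$ and position $z\in\mathbb Z^N$. An *input of side $d$* has $x_{c,z}=0$ for $z\notin[d]^N$. A *kernel of side $l$* is a tensor $A\in\mathbb R^{l\times\dots\times l\times C}$. We identify it with the linear form
$$A=\sum_{c\in[C]}\sum_{z\in[l]^N}A(z,c)\,x_{c,z}.$$
The variables in this sum form the *window*.

Let $\tau^u$ be the substitution $x_{c,z}\mapsto x_{c,z+u}$. The pooling size is $q$ and the convolution stride is the integer $t/q$, so the total stride is $t$. Average pooling is the operator $\Pi=q^{-N}\sum_{u\in[q]^N}\tau^{(t/q)u}$. A CNN with $K$ kernels and activation $g$ computes
$$F=b+\sum_{k=1}^K\sum_{p\in\mathbb Z^N}B_k(p)\,\tau^{tp}\,\Pi\,g(A_k+\beta_k),\tag{1}$$
where finitely many of the fully connected weights $B_k(p)$ are nonzero. This is model (3) of Huang et al. (2021) with two additions. We allow biases, and we pad the input so that every window meeting it is available.

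Throughout, $l\ge2t$, and
$$L=Cl^N,\qquad T=Ct^N,\qquad r_s=(s\,t\,l^{s-1})^{1/s},\qquad \rho_s=Cr_s^N=(s^NTL^{s-1})^{1/s}.$$

### 2.2 Model for losslessly compressed CNNs

A network has a *bottleneck of size $R$* if its kernels span a space of dimension at most $R$. This dimension is the Tucker rank of the stacked kernel along the output mode, and it is at most the CP rank. Lower bounds on $R$ therefore apply to both decompositions.

We let the compressed kernels have side $l+w$, and call $w\ge0$ the *margin*. A pair $(K,R)$ is **lossless** if the following holds for every $d$. Each network (1) with kernels of side $l$, however many, agrees on all inputs of side $d$ with a network that has $K$ kernels of side $l+w$ and a bottleneck of size $R$.

The compressed kernels may depend on the target network and on $d$. Let $R^*$ and $K^*$ be the least values of $R$ and of $K$ among lossless pairs.

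## 3 Bottleneck size analysis

We begin with polynomial activations.

**Theorem 1 (Sharp size of a lossless block).** *Let $g$ be a polynomial of degree $s\ge2$, and let $l\to\infty$. If $s\ge3$, assume $w/l^{1-2/s}\to\infty$. If $s=2$, any $w\ge0$ is allowed. Then, uniformly in $C$,*
$$R^*\sim\rho_s,\qquad K^*\sim\frac{\rho_s^{\,s}}{s!}.$$
*Both values are attained asymptotically by one block, whose kernels and biases depend neither on the target nor on $d$. Its stacked kernel has Tucker ranks at most $(r,\dots,r,C,R)$ and CP rank at most $R$, where $r\sim r_s$ and $R=Cr^N$.*

The lower bound on $K$ holds even when $R$ is unrestricted. So the narrowest bottleneck costs asymptotically no additional output channels. Adapting the bottleneck to the target also gains nothing to first order in the worst case.

The lower bounds count degree-$s$ monomials up to translation. The work lies in attaining this count. Monomials that stretch almost across the window have few available translates, and we compute them from a sparse set of input positions. For the other monomials we use dense kernels. A degeneration reduces their analysis to the independence of a family of tensor products, which we prove by random colouring.

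The next theorem shows that the order $l^{1-2/s}$ in the margin condition cannot be lowered.

**Theorem 2 (Trade-off between margin and bottleneck).** *Let $g$ be a polynomial of degree $s\ge3$. For all $C\ge1$, $l\ge2t$ and $w\ge0$,*
$$R^*\asymp C\left(l^{1-1/s}+\frac{l}{(w+1)^{1/(s-2)}}\right)^{N}.$$
*If $w=0$, then $R^*=L$ exactly.*

For example, take a cubic activation with $N=C=1$. Kernels of the original length require $R=l$. Lengthening them by $l^{1/3}$ positions reduces this to order $l^{2/3}$.

We now turn to activations such as ReLU. Let $q=1$, and let all the $x_{c,z}$, $z\in\mathbb Z^N$, be independent standard normal variables. Suppose that $g$ is continuous, has polynomial growth, and is not a polynomial. Write
$$g=\sum_{h\ge0}a_h\frac{\mathrm{He}_h}{\sqrt{h!}},\qquad \mathcal T_s=\sum_{h>s}a_h^2,$$
where the $\mathrm{He}_h$ are the Hermite polynomials.

For a finite-dimensional space $V$ of kernels of any side, let $\mathcal G(V)$ be the $L^2$ closure of the networks (1) with all kernels in $V$ and $K$ arbitrary. A wide layer shares one bottleneck among all its kernels. We therefore measure how well $V$ serves a random kernel $A$ of side $l$, with independent uniform entries $\pm L^{-1/2}$:
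$$\mathcal D(R)=\inf_{\dim V\le R}\ \mathbb E_A\,\operatorname{dist}^2\big(g(A),\mathcal G(V)\big).$$

**Theorem 3 (Thresholds for general activations).** *Fix $s\ge2$ and let $l\to\infty$.*

(i) *If $\liminf R/\rho_s\ge1$ and $R/\rho_{s+1}\to0$, then $\mathcal D(R)\to\mathcal T_s$.*

(ii) *If $\limsup R/\rho_s<1$ and $a_s\ne0$, then $\liminf\mathcal D(R)>\mathcal T_s$.*

(iii) *If $N=1$ and $R/\rho_s\to\alpha^{1-1/s}$ with $0<\alpha\le1$, then*
$$\mathcal D(R)\to\mathcal T_s+a_s^2\left(1-s\alpha^{s-1}+(s-1)\alpha^s\right).$$

*Moreover, there is a space $V$ with $\dim V\sim\rho_s$ such that $\operatorname{dist}^2(g(A),\mathcal G(V))\le\mathcal T_s$ for every unit-norm kernel $A$ of side $l$.*

For ReLU, $a_1^2=1/4$ and $a_2^2=1/(4\pi)$, and the variance is $1/2-1/(2\pi)$. Thus a fixed bottleneck of about $\sqrt{2^NTL}$ channels, followed by a sufficiently wide layer, retains more than 96% of the variance of every bias-free ReLU unit.

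## 4 Implications for measuring model redundancy

### 4.1 The $K/R$ ratio of a smallest lossless block

Theorem 1 gives
$$K^*/R^*\sim\rho_s^{\,s-1}/s!.$$
At $s=1$ this expression equals one, the value recommended by Huang et al. (2021). For every $s\ge2$ it diverges. A lossless block with bounded $K/R$ needs $R$ of order at least $TL^{s-1}$, so it does not reduce the order of the bottleneck size.

Huang et al. detect redundancy through a gap between the parameter count and the sample complexity. The block of Theorem 1 has asymptotically no such gap, although its ratio diverges. Let $d_\#$ be its total number of parameters on inputs of side $d$.

**Corollary 1 (A large ratio without redundancy).** *Observe $n$ independent pairs $(X^i,F(X^i)+\xi^i)$. Here $X^i$ is a standard normal input of side $d$, the noise $\xi^i\sim N(0,\sigma^2)$ is independent of $X^i$, and $F$ is a network built on the block of Theorem 1. For each $\varepsilon>0$, all large $l$, all $d\ge d_0(l,w,C,\varepsilon)$ and all $n\geq1$,*
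$$\inf_{\widehat F}\ \sup_F\ \mathbb E\|\widehat F-F\|_{L^2}^2\ge(1-\varepsilon)\frac{\sigma^2d_\#}{n}.$$

### 4.2 Applications to block designs and moment estimation

**Quadratic blocks for images.** For $N=2$, $t=1$ and $s=2$ we have $R^*\sim2Cl$ and $K^*\sim2C^2l^2$, while the kernel dimension is $Cl^2$. For $7\times7$ kernels, Lemma A.2 and the set $\{0,1,4,6\}$ give $13C\le R^*\le16C$, compared with $L=49C$.

**Higher-order moments.** Take $N=C=t=1$ and a stationary input with finite moments of order $s$. Taking expectations in the identities of Appendix A.1 determines all moments of order $s$ in a window of length $l$ from those of $(1+o(1))(sl^{s-1})^{1/s}$ linear measurements. The measurements use a window of length $(1+o(1))l$.

## 5 Conclusion and discussion

With a nonlinear activation and overlapping windows, output channels can replace most of the bottleneck channels. The limit of this replacement at degree $s$ is $\rho_s$. Since the smallest lossless block has a diverging $K/R$, the ratio alone does not measure redundancy outside the linear case.

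These results concern expressive power, so they are consistent with a small $K/R$ working well on particular datasets. Our constructions use padding and do not control the size of the weights. Exact losslessness is proved only for polynomial activations.

Three questions remain. The first is the sharp constant for a fixed small kernel as $C\to\infty$. The second is the shape of the steps in Theorem 3 when $N\ge2$. The third is how bottlenecks in successive layers interact.

## Appendix A: Technical proofs

A *translate* always means a shift by an element of $t\mathbb Z^N$, or of $t\mathbb Z$ in one dimension. An *orbit* is a class of translates. We write $\langle S\rangle$ for the linear span of all translates of elements of $S$.

- A space $V$ of kernels is **$s$-complete** if $\langle V^s\rangle$ contains every degree-$s$ monomial in the window variables.
- A space $E\subset\mathbb R^{[l+w]}$ is an **$s$-ruler** if $\langle E^{\otimes s}\rangle$ contains $e_i$ for every $i\in[l]^s$.
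- Given $\varepsilon\in(0,1]$, a tuple in $\mathbb Z^s$ is **long** if its spread is at least $(1-\varepsilon)l$, and **short** otherwise. The *short part* of a tensor keeps only its entries at short tuples.

Each orbit meeting $[l]^h$ has exactly one member in $[l]^h$ whose minimum is less than $t$. Hence the number of orbits of ordered $h$-tuples of window variables is
$$m_h=C^h\big(l^h-(l-t)^h\big)^N\sim\rho_h^{\,h}.\tag{A.1}$$

### A.1 Proof of Theorem 1

By Lemma A.2(a) and (A.1), every lossless pair satisfies
$$\min\{K,\ (R+s)^s/s!\}\ge(1-o(1))\rho_s^s/s!.$$
This proves both lower bounds.

For the upper bounds, fix $\varepsilon\in(0,1)$. Take $\Omega$ from Lemma A.3 and $E_0$ from Lemma A.4, and put
$$E=E_0+\operatorname{span}\{e_z:z\in\Omega\}.$$
By the choice of $\Omega$, the space $\langle E^{\otimes s}\rangle$ contains $e_i$ for every long $i\in[l]^s$. By subtraction it contains the short part of every element of $E_0^{\otimes s}$. By Lemma A.4 it then contains $e_i$ for every short $i$. So $E$ is an $s$-ruler.

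The margin assumption gives $l(w+1)^{-1/(s-2)}=o(r_s)$ when $s\ge3$. Thus in all cases
$$\dim E\le\big(1+O(\varepsilon^{1/s})+o(1)\big)r_s.$$
Letting $\varepsilon\to0$ slowly gives rulers of dimension $r\le(1+o(1))r_s$. They do not depend on $C$.

By Lemma A.1, the space $V=E^{\otimes N}\otimes\mathbb R^C$ is $s$-complete. It yields a fixed lossless block with $R=Cr^N$ and $K=\binom{R+s}{s}\sim R^s/s!$. The form of $V$ gives the stated Tucker ranks. Since $V$ has a basis of $R$ rank-one tensors, the stacked kernel has CP rank at most $R$. ∎

### A.2 Proof of Theorem 2

Use $n^h/h!\le\binom{n+h-1}{h}\le n^h$ in Lemma A.2. Part (a) bounds $R$ below by a constant times $Cl^{N(1-1/s)}$. Part (b) bounds it below by a constant times $L(w+1)^{-N/(s-2)}$. When $w=0$, part (b) gives $R\ge L$, and $R=L$ suffices by Lemma A.1.

For the upper bound, take $\varepsilon=1$ in Lemma A.3, so that every tuple is long. Then $\operatorname{span}\{e_z:z\in\Omega\}$ is an $s$-ruler, and Lemma A.1 gives $R^*\le C|\Omega|^N$. ∎

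### A.3 Proof of Theorem 3

**Step 1: decomposition by degree.** The functions $g(A+\beta)$, with $A\in V$ and $\beta\in\mathbb R$, span a dense subspace of the square-integrable functions of $V$. We recall the argument of Leshno et al. (1993). If $f$ is orthogonal to all of them, it is orthogonal to $(g*\chi)(\lambda A+\beta)$ for every smooth compactly supported $\chi$. Differentiating $h$ times at $\lambda=0$ gives
$$(g*\chi)^{(h)}(\beta)\,\mathbb E[fA^h]=0.$$
Since $g$ is not a polynomial, the first factor is nonzero for some $\chi$ and $\beta$. So $f$ is orthogonal to all polynomials in $V$, and $f=0$.

The Wiener–Itô isometry identifies $L^2$ with $\bigoplus_h\operatorname{Sym}^h(\ell^2)$ (Janson, 1997, Chapters 2–4). It commutes with shifts. It sends $\mathrm{He}_h(A)/\sqrt{h!}$ to $A^{\otimes h}$ for unit $A$, and the square-integrable functions of $V$ onto $\bigoplus_h\operatorname{Sym}^hV$.

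Let $P_h$ be the orthogonal projection onto the closure of $\langle\operatorname{Sym}^hV\rangle$. For unit $A$ we obtain
$$\operatorname{dist}^2(g(A),\mathcal G(V))=\sum_{h\ge1}a_h^2\big(1-\|P_hA^{\otimes h}\|^2\big).\tag{A.2}$$
If $V$ is $s$-complete, the terms with $h\le s$ vanish by Lemma A.1(a). The space from Section A.1 therefore proves the last assertion of the theorem.

**Step 2: reduction to orbits.** Put $\gamma_h=\mathbb E_A\|P_hA^{\otimes h}\|^2$, and fix $h\ge2$. Let $\{u_\mu\}$ be the orthonormal basis of $\operatorname{Sym}^h(\ell^2)$ indexed by monomials.

Choose $\omega$ uniformly among the $m_h$ orbits counted in (A.1). Let $n(\omega)$ be its number of members in the window. Let $\mu$ be the product of the variables in any one member, and set
$$W_l=m_h\,n(\omega)/L^h,\qquad \zeta=\|P_hu_\mu\|^2\in[0,1].$$
This is well defined because $P_h$ commutes with translations.

For squarefree $\mu$ in the window, the coefficients of $u_\mu$ in $A^{\otimes h}$ are uncorrelated, with mean zero and variance $h!/L^h$. The rest of $A^{\otimes h}$ has squared norm at most $\binom h2/L$. The same number bounds the fraction of $h$-tuples with a repeated variable. Hence, uniformly in $V$,
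$$\gamma_h=\mathbb E[\zeta W_l]+o(1).\tag{A.3}$$

Let $Y_{l,j}$ be the spread of $\omega$ in direction $j$, divided by $l$. Counting representatives as in (A.1) shows that $(Y_{l,j})_{j\le N}$ converges in distribution to independent variables $Y_j$ with $\mathbb P(Y_j\le y)=y^{h-1}$ on $[0,1]$. Also
$$n(\omega)=\prod_{j=1}^N\big(l(1-Y_{l,j})/t+O(1)\big).$$
Thus $W_l$ is bounded, and converges jointly with the $Y_{l,j}$ to $W=\prod_jh(1-Y_j)$. We have $\mathbb EW=1$, and $0<W\le h^N$ almost surely.

**Step 3: lower bounds on the error.** Let $\pi_d$ project onto the $u_\mu$ whose variables have positions in $[d]^N$. For fixed $V$ and $d\to\infty$,
$$\operatorname{tr}(\pi_dP_h\pi_d)\le\operatorname{rank}(\pi_dP_h)\le(1+o(1))(d/t)^N\binom{R+h-1}{h}.$$
Each orbit of window monomials has $(1+o(1))(d/t)^N$ members in $[d]^N$, and corresponds to at most $h!$ orbits of tuples. Letting $d\to\infty$ gives $\mathbb E\zeta\le(R+h)^h/m_h$.

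For $\lambda\ge0$ we have $\zeta W_l\le\lambda\zeta+(W_l-\lambda)_+$. With (A.3), this gives
$$\limsup_{l\to\infty}\ \sup_{\dim V\le R}\gamma_h\le\lambda\limsup_{l\to\infty}(R/\rho_h)^h+\mathbb E(W-\lambda)_+.\tag{A.4}$$
We apply (A.4) three times.

- For $h>s$ we have $R/\rho_h\to0$ in all three parts of the theorem. Taking $\lambda=h^N$ gives $\gamma_h\to0$ uniformly in $V$.
- In part (ii), take $h=s$ and put $a=\limsup(R/\rho_s)^s<1$. The right side of (A.4) equals $1+\lambda a-\mathbb E\min(W,\lambda)$. This is less than one for small $\lambda>0$.
- In part (iii), take $h=s$ and $\lambda=s(1-\alpha)$. The right side equals
$$G(\alpha):=\int_0^\alpha s(1-y)(s-1)y^{s-2}\,dy=s\alpha^{s-1}-(s-1)\alpha^s.$$

Since $\sum a_h^2<\infty$, (A.2) now gives all the claimed lower bounds.

**Step 4: upper bounds on the error.** Set $\alpha=1$ in part (i). In parts (i) and (iii), fix $0<\alpha'<\alpha$. Let $V$ be the sum of two spaces:

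- an $s$-complete space for the window of side $\lfloor\alpha'l\rfloor$, of dimension $((\alpha')^{N(1-1/s)}+o(1))\rho_s$;
- an $(s-1)$-complete space for the window of side $l$, of dimension $o(\rho_s)$.

Section A.1 supplies both, except that for $s=2$ the second is spanned by the $T$ variables with positions in $[t]^N$. For large $l$ we have $\dim V\le R$.

Now $\gamma_h=1$ for $h<s$. For $h=s$, we have $\zeta=1$ whenever every spread of $\omega$ is at most $\lfloor\alpha'l\rfloor-t$. By (A.3), $\liminf\gamma_s\ge G(\alpha')^N$. Letting $\alpha'\uparrow\alpha$ and using $G(1)=1$ completes the proof. ∎

### A.4 Proof of Corollary 1

Only the number of fully connected weights grows with $d$, so $d_\#\sim K(d/t)^N$ as $d\to\infty$. By losslessness, the model contains the linear span of the polynomials $f_j$ in the proof of Lemma A.2(a). This span has dimension
$$D\ge(1-o(1))(d/t)^Nm_s/s!.$$
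Since $K\sim m_s/s!$, we have $D\ge(1-\varepsilon)d_\#$ in the stated range.

Let $\phi$ be the vector of an $L^2$-orthonormal basis of the span. Give its coefficients the prior $N(0,\sigma^2\lambda^{-1}I)$. By Jensen's inequality, the Bayes risk satisfies
$$\sigma^2\,\mathbb E\operatorname{tr}\Big(\lambda I+\sum_{i=1}^n\phi(X^i)\phi(X^i)^\top\Big)^{-1}\ge\frac{\sigma^2D}{n+\lambda}.$$
The minimax risk is at least the Bayes risk, and we let $\lambda\downarrow0$. ∎

### A.5 Lemmas used in the proofs

**Lemma A.1 (From rulers to networks).**

(a) *An $s$-complete space is $h$-complete for $1\le h\le s$.*

(b) *Let $g$ be a polynomial of degree $s$. Let $V$ be an $s$-complete space of kernels of side $l+w$, with $\dim V=R$. Then $\big(\binom{R+s}{s},R\big)$ is lossless, with fixed kernels in $V$ and fixed biases.*

(c) *If $E$ is an $s$-ruler, then $E^{\otimes N}\otimes\mathbb R^C$ is $s$-complete.*

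*Proof.* (a) Partial derivatives map $\langle V^h\rangle$ into $\langle V^{h-1}\rangle$. Every window monomial of degree $h-1$ is a multiple of a derivative of one of degree $h$.

(b) The span of the $g(A+\beta)$, $A\in V$, contains $\lim_{\lambda\to\infty}\lambda^{-s}g(\lambda A+\lambda\beta)$, and hence $(A+\beta)^s$. By polarization it is the space of all polynomials of degree at most $s$ in $V$. Choose a basis of the form $g(A_k+\beta_k)$. It has $\binom{R+s}{s}$ elements.

By (a), every $g(A'+\beta')$ with $A'$ of side $l$ is a finite linear combination of translates of these basis elements. Apply $\tau^{tp}\Pi$ to these identities and substitute them into (1).

(c) For $V=E^{\otimes N}\otimes\mathbb R^C$, regroup the factors as
$$V^{\otimes s}=(E^{\otimes s})^{\otimes N}\otimes(\mathbb R^C)^{\otimes s}.$$
Translations in the $N$ directions act separately on the $N$ copies of $E^{\otimes s}$. So $\langle V^{\otimes s}\rangle$ contains every tensor product of $s$ window variables. Now replace tensor products by ordinary products. ∎

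**Lemma A.2 (Counting bounds).** *Let $g$ be a polynomial of degree $s$, and let $(K,R)$ be lossless. Then:*

(a) $\min\big\{K,\binom{R+s-1}{s}\big\}\ge m_s/s!$.

(b) *If $s\ge3$, then* $(w+1)^N\binom{R+s-3}{s-2}\ge\binom{L+s-3}{s-2}$.

*Proof.* Let $\mathcal M$ be a set of degree-$s$ window monomials from distinct orbits. For a given $d$, list as $f_1,\dots,f_D$ the polynomials $\tau^{tp}\Pi\mu$, $\mu\in\mathcal M$, whose variables all have positions in $[d]^N$. Then $D\sim|\mathcal M|(d/t)^N$ as $d\to\infty$.

The $f_j$ are linearly independent. Indeed, the $\tau^{tp}\mu$ are distinct monomials. Moreover, $\Pi$ is injective on degree-$s$ forms, because they form a free module over the integral domain of Laurent polynomials in the unit shifts.

Choose $u_j\in t\mathbb Z_{\ge0}^N$ so that the boxes $u_j+[d]^N$ are disjoint. By the polarization argument in Lemma A.1, the sum $\sum_j\tau^{u_j}f_j$ is an uncompressed network. Take a compressed network, with kernels $A_1,\dots,A_K$ spanning $V$, that agrees with it on inputs large enough to contain all the boxes.

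Set the variables outside the $j$th box to zero, shift back, and take the part of degree $s$. Writing $\pi_d$ for the operation that sets the variables outside $[d]^N$ to zero, we obtain
$$f_j\in\operatorname{span}\{\pi_d\,\tau^{tp}\,\Pi A_k^s:\ 1\le k\le K,\ p\in\mathbb Z^N\}\quad\text{for every }j.\tag{A.5}$$
Only $(1+o(1))(d/t)^N$ values of $p$ contribute, uniformly in the kernels.

(a) The $A_k^s$ span a space of dimension at most $\min\{K,\binom{R+s-1}{s}\}$. Compare dimensions in (A.5) and let $d\to\infty$. This shows that the minimum is at least $|\mathcal M|$. A full set of orbit representatives has $|\mathcal M|\ge m_s/s!$.

(b) Let $x$ and $x'$ be the variables of channel $0$ at positions $(0,\dots,0)$ and $(l-1,\dots,l-1)$. Take for $\mathcal M$ all degree-$s$ window monomials divisible by $xx'$. There are $\binom{L+s-3}{s-2}$ of them, and none is a shift of another.

Let $\Gamma$ be the linear map that keeps the monomials $\tau^z\mu$, with $z\in\mathbb Z^N$ and $\mu\in\mathcal M$, and deletes all others. It commutes with shifts and with $\pi_d$, and it fixes each $f_j$. So (A.5) remains true with $\Gamma A_k^s$ in place of $A_k^s$.

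In a form $f\in V^s$, the monomial $\tau^z\mu$ can occur only if $z\in[w+1]^N$. For each such $z$, the coefficients of all the $\tau^z\mu$ are determined linearly by
$$\frac{\partial^2f}{\partial(\tau^zx)\,\partial(\tau^zx')}\in V^{s-2}.$$
Hence $\dim\Gamma(V^s)\le(w+1)^N\binom{R+s-3}{s-2}$. Comparing dimensions as before proves (b). ∎

**Lemma A.3 (Long tuples).** *Let $s\ge2$ and $l^{-1/(s-1)}\le\varepsilon\le1$. There is a set $\Omega\subset[l+w]$ such that every long tuple in $[l]^s$ has a translate in $\Omega^s$, and*
$$|\Omega|=O\big(\varepsilon^{1/s}l^{1-1/s}+l(w+1)^{-1/(s-2)}\big).$$
*The second term is omitted when $s=2$.*

*Proof.* We may replace $w$ by $\min(w,\lfloor\varepsilon l\rfloor)$. For $s\ge3$ this is because the assumption on $\varepsilon$ gives $l(\varepsilon l)^{-1/(s-2)}\le\varepsilon^{1/s}l^{1-1/s}$. Put $n=l+w$.

Sort a long tuple and translate it so that $0\le i_1\le\dots\le i_s<l$ and $i_1<t$. Let $U$ be the power of two with $U\le n-i_s<2U$. Then
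$$(w+1)/2<U\le2\varepsilon l.$$
Every shift by $u\in[U]$ keeps the tuple in $[n]^s$. It leaves the first entry in $[0,U+t)$ and the last in $(n-2U,n)$. We construct one set for each $U$.

Suppose that real numbers $y_1,\dots,y_s\ge1$ have product $U$. Put $k_j=\max(1,\lfloor y_j/t\rfloor)$. Then $k_j\ge y_j/(2t)$ and $\prod_jk_j\le\lceil U/t\rceil$. With $M_j=k_1\cdots k_{j-1}$, define
$$D_j=\{z\ge0:\ \lfloor z/(tM_j)\rfloor\equiv0\pmod{k_j}\}.$$
Consider shifts $u=t\sum_jp_jM_j$ with digits $p_j\in[k_j]$. All of them lie in $[U]$. Given $p_1,\dots,p_{j-1}$, one choice of $p_j$ puts $i_j+u$ in $D_j$, whatever the later digits are. So some such $u$ satisfies $i_j+u\in D_j$ for all $j$.

The set $D_j$ has density $1/k_j$ and period at most $U+t$. Intersect each $D_j$ with the range available to the $j$th entry, and take the union over $j$. Its size is
$$O\Big(\frac U{y_1}+\frac U{y_s}+\sum_{1<j<s}\frac l{y_j}\Big).$$
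We choose the $y_j$ in one of two ways.

- If $U\ge l^{(s-2)/(s-1)}$, put $Q=(Ul^{s-2})^{1/s}$. Take $y_1=y_s=U/Q$, and $y_j=l/Q$ otherwise. These numbers are at least one and have product $U$. The size is $O(Q)$.
- If $U<l^{(s-2)/(s-1)}$, then $s\ge3$. Take $y_1=y_s=1$, and $y_j=U^{1/(s-2)}$ otherwise. The size is $O(U+lU^{-1/(s-2)})=O(lU^{-1/(s-2)})$.

Summing these two geometric progressions over the possible $U$ proves the bound. ∎

**Lemma A.4 (Short tuples).** *Fix $s\ge2$ and $\varepsilon\in(0,1)$. As $l\to\infty$, there is a space $E_0\subset\mathbb R^{[l]}$ with $\dim E_0\le(1+o(1))r_s$ and the following property. The translates of the short parts of elements of $E_0^{\otimes s}$ span all $e_i$ with $i$ short.*

*Proof.* **Step 1: choosing representatives.** Put $\theta=s^{2/(\varepsilon l)}$. For $\kappa\in[l-1,l]$ define
$$S_+(i)=\sum_j\theta^{i_j},\qquad S_-(i)=\sum_j\theta^{\kappa-i_j},\qquad \phi(i)=\log_\theta\frac{S_+(i)}{S_-(i)}.$$
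By avoiding countably many values of $\kappa$, we arrange that $\phi(i)\notin\mathbb Z$ for all $i\in\mathbb Z^s$. Since $\phi(i+u)=\phi(i)+2u$, each orbit has exactly one member with $|\phi|<t$. Let $\mathcal H$ consist of these members for the short orbits.

Put $\psi(z)=\theta^z+\theta^{\kappa-z}$. The product $S_+S_-$ is constant on each orbit, and
$$\Psi(i):=\sum_j\psi(i_j)=2\sqrt{S_+S_-}\,\cosh\big(\tfrac12\phi(i)\log\theta\big).$$
So each $i\in\mathcal H$ is the unique minimizer of $\Psi$ on its orbit.

Comparing each of $S_\pm$ with its largest term gives
$$|\phi(i)-(\max i+\min i-\kappa)|\le\log_\theta s=\varepsilon l/2.$$
For $i\in\mathcal H$ we also have $|\phi(i)|<t$ and $\max i-\min i<(1-\varepsilon)l$. Hence $\mathcal H\subset[l]^s$ once $\varepsilon l\ge2t+4$. It follows that $|\mathcal H|\le l^s-(l-t)^s\le r_s^s$.

On $[0,l]^s$, every partial derivative of $\phi$ is at least $\theta^{-l}/s=s^{-1-2/\varepsilon}$. So $\mathcal H$ is $\Delta$-thin in the sense of Lemma A.5, with $\Delta=1+2ts^{1+2/\varepsilon}$. That lemma gives vectors $v_z\in\mathbb R^r$, $z\in[l]$, with $r\le(1+o(1))r_s$, such that the tensors $v_{i_1}\otimes\dots\otimes v_{i_s}$, $i\in\mathcal H$, are independent.

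**Step 2: one frequency.** Let $y$ denote the shift by $t$. The span of the short $e_i$ is a free module over $\mathbb R[y,y^{-1}]$, with basis $\{e_i:i\in\mathcal H\}$.

Let $H$ be a matrix with columns $H_z$, $z\in[l]$, and put $H_z=0$ for other $z$. Define $\Phi_H(y)$ to be the matrix with columns
$$\sum_{p\in\mathbb Z}y^p\,H_{i_1+tp}\otimes\dots\otimes H_{i_s+tp},\qquad i\in\mathcal H.$$
Its rows are the coordinates, in this basis, of the short parts of the $s$-fold tensor products of rows of $H$. We need an $H$ for which these rows generate the whole module.

Fix $y\in\mathbb C\setminus\{0\}$ and take $H_z=\eta^{\psi(z)}v_z$. Divide column $i$ of $\Phi_H(y)$ by $\eta^{\Psi(i)}$. Since $i$ uniquely minimizes $\Psi$ on its orbit, this column tends to $v_{i_1}\otimes\dots\otimes v_{i_s}$ as $\eta\downarrow0$. Thus, for each $y\neq0$, some $H$ with $r$ rows gives $\Phi_H(y)$ full column rank.

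**Step 3: all frequencies.** We add one row, as in the theory of generically invertible filter banks (Law et al., 2009). Let $Z_y\subset\mathbb C^{(r+1)\times l}$ be the algebraic set of those $H$ for which $\Phi_H(y)$ lacks full column rank.

For each row of $H$, Step 2 supplies a nonzero minor that vanishes on $Z_y$ and does not involve that row. If $Z_y$ contained an irreducible hypersurface, its equation would divide all these minors. It would then involve no row at all, which is impossible. So $Z_y$ has codimension at least two.

The algebraic set $\{(H,y):y\ne0,\ H\in Z_y\}$ therefore has dimension less than $(r+1)l$. Its projection lies in a proper algebraic subset of $\mathbb C^{(r+1)\times l}$, and so misses some real matrix $H$.

For this $H$, the maximal minors of $\Phi_H(y)$ have no common nonzero complex root. Hence they generate the unit ideal of $\mathbb R[y,y^{-1}]$. By Cramer's rule, the rows of $\Phi_H$ generate the module. Take $E_0$ to be the row space of $H$. ∎

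Call $\mathcal H\subset[l]^s$ **$\Delta$-thin** if the following holds for every nonempty set $J$ of coordinates and every assignment of the other coordinates. At most $\Delta$ values $z$ produce a member of $\mathcal H$ when placed in all the coordinates of $J$.

**Lemma A.5 (Independent tensor products).** *Fix $s\ge2$ and $\Delta$. Let $\mathcal H\subset[l]^s$ be $\Delta$-thin, with $|\mathcal H|\le r_s^s$. As $l\to\infty$, there are vectors $v_z\in\mathbb R^r$, $z\in[l]$, with $r\le(1+o(1))r_s$, such that the tensors $v_i=v_{i_1}\otimes\dots\otimes v_{i_s}$, $i\in\mathcal H$, are linearly independent.*

*Proof.* **Step 1: collisions.** Colour $[l]$ by a uniformly random map $\chi:[l]\to[k]$, where $k\le l$. The *cell* of a tuple $i$ is $\chi(i)\in[k]^s$.

For $i\ne i'$, let $\nu(i,i')$ be the number of distinct entries of $i'$ that do not occur in $i$. The two tuples share a cell with probability at most $k^{-\max(\nu,1)}$. For $\nu\ge1$, this follows by conditioning on the colours of the entries of $i$. For $\nu=0$, use a coordinate in which the tuples differ.

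Fix $i$. At most $s^s$ tuples have $\nu=0$. For $1\le\nu<s$, at most $O(\Delta l^{\nu-1})$ tuples of $\mathcal H$ have $\nu$ new entries. To see this, choose the pattern of old and equal entries, then all but one of the new values, and apply thinness to the last. Consequently, for a constant $c_0=c_0(s,\Delta)$,
$$\sum_{\substack{i'\in\mathcal H\setminus\{i\}\\ \nu(i,i')<s}}\mathbb P\big(\chi(i')=\chi(i)\big)\le\eta_k:=\frac{c_0\,l^{s-2}}{k^{s-1}}.\tag{A.6}$$

**Step 2: almost all tuples.** Fix $\delta\in(0,1)$ and put
$$m=|\mathcal H|,\qquad b=\lceil\delta^{-2}\rceil,\qquad k=\lceil(1+\delta)r_s/b\rceil.$$
For fixed $\delta$, the number $\eta_k$ is of order $l^{-1/s}$ and tends to zero. The mean number of tuples per cell is $\bar n=m/k^s\le b^s/(1+\delta)$. If $n_a$ is the number in cell $a$, then (A.6) gives
$$\mathbb E\sum_a(n_a-\bar n)^2=\mathbb E\sum_an_a^2-m\bar n\le m(1+\eta_k).$$

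Call a cell *bad* if $n_a>b^s$, or if it contains distinct tuples $i,i'$ with $\nu(i,i')<s$. When $n_a>b^s$ we have $n_a-\bar n\ge\delta n_a/2$, and hence $(n_a-\bar n)^2\ge\delta^2b^sn_a/4$. So the expected number of tuples in bad cells is at most
$$\frac{4m(1+\eta_k)}{\delta^2b^s}+b^sm\eta_k\le5\delta^sr_s^s$$
for large $l$. Fix a colouring that meets this bound, and let $\mathcal H_1$ be the set of tuples in its bad cells.

Put $v_z^{(0)}=e_{\chi(z)}\otimes\xi_z\in\mathbb R^{kb}$, with generic $\xi_z\in\mathbb R^b$. Tensors $v_i^{(0)}$ from different cells have disjoint supports.

Within a good cell they are independent. This is clear for a cell with one tuple. In any other nonempty good cell, each tuple has $s$ distinct entries, no two tuples share an entry, and there are at most $b^s$ tuples. The $\xi_z$ could therefore be chosen to make these tensors distinct standard basis tensors. So independence holds for generic $\xi_z$, in all good cells at once.

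Thus every linear relation among the $v_i^{(0)}$ is supported on $\mathcal H_1$.

**Step 3: the remaining tuples.** Given a nonempty $\mathcal H_j$, use a fresh random colouring with
$$k_j=\Big\lceil(4|\mathcal H_j|)^{1/s}+(4c_0l^{s-2})^{1/(s-1)}\Big\rceil$$
colours. For large $l$ we have $k_j\le l$. By (A.6), a member of $\mathcal H_j$ shares its cell with another member with probability at most $|\mathcal H_j|k_j^{-s}+\eta_{k_j}\le1/2$.

Choose a colouring $\chi_j$ for which the set $\mathcal H_{j+1}$ of such members has size at most $|\mathcal H_j|/2$. Put $v_z^{(j)}=e_{\chi_j(z)}$. Any relation among the $v_i^{(j)}$ that is supported on $\mathcal H_j$ is supported on $\mathcal H_{j+1}$. After $O(\log l)$ rounds, no tuples remain.

Finally, let $v_z=\bigoplus_{j\ge0}v_z^{(j)}$. A relation among the $v_i$ projects to a relation, with the same coefficients, among the $v_i^{(j)}$ for every $j$. By induction it is supported on every $\mathcal H_j$, so it is trivial. The total dimension is
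$$kb+\sum_{j\ge1}k_j\le(1+O(\delta))\,r_s+b+O_\Delta\big(l^{(s-2)/(s-1)}\log l\big).$$
Since $(s-2)/(s-1)<1-1/s$, the last two terms are $o(r_s)$. As $\delta$ was arbitrary, the lemma follows. ∎
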